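\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\prog}[1]{\left\{\begin{array}{l}#1\end{array}\right\}}

\title{Sequential decomposition of acyclic logic programs by telescoping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper gives a short proof of Anti\'c's theorem that a finite acyclic propositional Horn program with at least two rules is a sequential composition of single-rule programs. We read off from the definition of composition that his product telescopes. The same argument shows that its value is independent of the bracketing, although composition is not associative. We also show that his factors are the least possible ones among those using the same rules in the same order.
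\end{abstract}
\maketitle

\section{Introduction}

A logic program is a set of rules, and it is natural to ask whether it can be built by algebraic operations which contribute one rule at a time. For propositional Horn programs, \citet{Antic24} introduced the operation of sequential composition and answered this question for the acyclic programs of \citet{Apt91}: sort the rules by level, add suitable tautologies to each of them, and compose the resulting programs. This is his main decomposition theorem \citep[Theorem~31]{Antic24}.

The \textbf{purpose of this paper} is to prove that theorem in a few lines, using nothing but the definitions.

The \textbf{motivation} lies in an awkward feature of the original proof, which is the only one we know of. It proceeds by induction on the program, and adding a rule can change all the earlier factors. The new tautologies must then be moved out of a long product, under an operation which is neither associative nor left-distributive. We keep the program and its factors fixed and write down the product of each block of consecutive factors, so that nothing has to be moved.

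The \textbf{main results}, both for finite acyclic propositional Horn programs, are these:
\begin{enumerate}
\item The decomposition theorem follows from a single identity $P_{i,j}P_{j,k}=P_{i,k}$, and it holds for every bracketing of the product (Theorem~\ref{thm:acyclic}). Its uniqueness clause, which concerns decompositions of the prescribed form, is included.
\item Uniqueness fails among arbitrary products of single-rule programs (Example~\ref{exa:unique}). For the given rules in the given order, however, the prescribed sets of tautologies are the least ones that work (Proposition~\ref{prop:least}). This supplement plays no part in the proof of the theorem.
\end{enumerate}
The two proofs are compared in \S\ref{sec:RW}, where we also say which ingredients are due to others.

\section{Preliminaries}

This section fixes our notation, which is that of \citet{Antic24}.

Let $A$ be a finite alphabet of atoms. A \emph{rule} $r$ is an expression $a\leftarrow B$ with $a\in A$ and $B\subseteq A$; its \emph{head} and \emph{body} are $h(r):=\{a\}$ and $b(r):=B$. A rule with empty body is a \emph{fact} and is written $a$. A \emph{program} is a set $P$ of rules, and $h(P)$ and $b(P)$ are the unions of their heads and of their bodies.

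A \emph{tautology} is a rule $a\leftarrow a$. A \emph{single-rule program} consists of one rule which is not a tautology, together with any number of tautologies. For $B\subseteq A$, we write
\[
1_B:=\{a\leftarrow a\mid a\in B\}\quad\text{and}\quad c_B(P):=1_B\cup P.
\]

A program $P$ is \emph{acyclic} if it has a \emph{level mapping}, that is, a mapping $\ell:A\to\{0,1,2,\ldots\}$ under which the head of each rule of $P$ has a greater level than each of its body atoms. Such a program contains no tautology. The level $\ell(r)$ of a rule is the level of its head. The notation $P=\{r_1<_\ell\ldots<_\ell r_n\}$ means that the rules of $P$ are listed without repetition and that $\ell(r_1)\leq\ldots\leq\ell(r_n)$, with ties broken in any way.

\section{Sequential Composition}

In this section, we recall the operation and note what it does with tautologies.

\begin{definition}[\citealp{Antic24}]\label{def:PR}
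The \emph{sequential composition} of two programs $P$ and $R$ is
\[
PR:=\{h(r)\leftarrow b(S)\mid r\in P,\ S\subseteq R,\ |S|=|b(r)|,\ h(S)=b(r)\}.
\]
\end{definition}

In words, each rule $r$ of the left factor is treated separately: for every atom in its body, we choose one rule of the right factor with that head, and we replace the atom by the body of the chosen rule. Two special cases are all we need.
\begin{enumerate}
\item[(L)] A tautology $a\leftarrow a$ in the left factor yields exactly the rules with head $a$ in the right factor, since choosing $a\leftarrow B$ produces $a\leftarrow B$.
\item[(R)] Suppose that the right factor is $1_B\cup Y$ and that $b(r)\cap h(Y)=\emptyset$. Then the only candidate for an atom $a\in b(r)$ is $a\leftarrow a$. So $r$ yields exactly itself if $b(r)\subseteq B$, and nothing otherwise. This includes the case where $r$ is a fact.
\end{enumerate}

\begin{remark}
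The basic laws in \citet[Theorem~9]{Antic24} are visible in this description as well. We get $1_AP=P$ from (L) and $P1_A=P$ from (R). We have $\emptyset P=\emptyset$ and $(P\cup R)Q=PQ\cup RQ$ because rules on the left are treated separately, and composition is monotone because enlarging a factor only adds choices.
\end{remark}

Composition is not associative \citep[Example~10]{Antic24}, so the value of a product of three or more programs may depend on its bracketing.

\section{Decomposition}

We first prove the decomposition theorem (\S\ref{sec:acyclic}) and then look more closely at its uniqueness clause (\S\ref{sec:unique}).

\subsection{Acyclic Programs}\label{sec:acyclic}

For $P=\{r_1<_\ell\ldots<_\ell r_n\}$, the tautologies which \citet{Antic24} attaches to $r_i$ are those on the set
\[
bh_i(P):=b(\{r_1,\ldots,r_{i-1}\})\cup h(\{r_{i+1},\ldots,r_n\})
\]
of earlier body atoms and later heads. The idea of our proof is that a product of consecutive factors has the same shape as a single factor: it consists of a block of rules, together with tautologies for the body atoms before the block and the heads after it.

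\begin{example}
Let $r_1=x$, $r_2=(y\leftarrow x)$, $r_3=(z\leftarrow x,y)$, and $r_4=(z\leftarrow y)$. Multiplying the four factors in pairs gives
\begin{align*}
&\left(\prog{x\\ y\leftarrow y\\ z\leftarrow z}\prog{y\leftarrow x\\ z\leftarrow z}\right)
\left(\prog{x\leftarrow x\\ z\leftarrow x,y\\ z\leftarrow z}\prog{x\leftarrow x\\ y\leftarrow y\\ z\leftarrow y}\right)\\
&\qquad=\prog{x\\ y\leftarrow x\\ z\leftarrow z}\prog{x\leftarrow x\\ z\leftarrow x,y\\ z\leftarrow y}
=\{r_1,r_2,r_3,r_4\}.
\end{align*}
\end{example}

\begin{theorem}\label{thm:acyclic}
Let $P=\{r_1<_\ell\ldots<_\ell r_n\}$, $n\geq 2$, be an acyclic program with level mapping $\ell$. Then, for every bracketing of the product,
\begin{equation}\label{equ:main}
P=\prod_{i=1}^n c_{bh_i(P)}(\{r_i\}),
\end{equation}
and each factor is a single-rule program. For the given $\ell$, the decomposition of this form is unique up to the order of the rules within each level.
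\end{theorem}

\begin{proof}
Put $B_j:=b(\{r_1,\ldots,r_j\})$ and $H_j:=h(\{r_{j+1},\ldots,r_n\})$ for $0\leq j\leq n$. If $0<j<n$, then the atoms of $B_j$ have level less than $\ell(r_j)$ and those of $H_j$ have level at least $\ell(r_j)$, so
\begin{equation}\label{equ:cut}
B_j\cap H_j=\emptyset.
\end{equation}
For $0\leq i<j\leq n$, define
\[
P_{i,j}:=1_{B_i}\cup\{r_{i+1},\ldots,r_j\}\cup 1_{H_j}.
\]
As $B_0=H_n=\emptyset$, equation \eqref{equ:main} reads $P_{0,n}=P_{0,1}P_{1,2}\cdots P_{n-1,n}$. Under any bracketing, each multiplication merges two adjacent blocks, so it suffices to show
\begin{equation}\label{equ:telescope}
P_{i,j}P_{j,k}=P_{i,k}\qquad(0\leq i<j<k\leq n).
\end{equation}
The left-hand side is
\[
\Bigl(\,\underbrace{1_{B_i}\cup\{r_{i+1},\ldots,r_j\}}_{X}{}\cup 1_{H_j}\Bigr)
\Bigl(1_{B_j}\cup\underbrace{\{r_{j+1},\ldots,r_k\}\cup 1_{H_k}}_{Y}\,\Bigr),
\]
where $b(X)=B_j$ and $h(Y)=H_j$ are disjoint by \eqref{equ:cut}. By (R), the rules of $X$ yield $X$. By (L), the rules of $1_{H_j}$ yield the rules of the right factor with head in $H_j$, which are exactly those of $Y$. Hence the product is $X\cup Y=P_{i,k}$.

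Since $P$ contains no tautology, $r_i$ is the only non-tautological rule of the $i$-th factor. Thus the factors are single-rule programs, and the list of factors and the list $r_1,\ldots,r_n$ determine each other. Two lists of the rules of $P$ which are sorted by $\ell$ differ only within levels, which gives uniqueness.
\end{proof}

\subsection{Uniqueness}\label{sec:unique}

\citet{Antic24} explains his uniqueness clause by a footnote referring to the construction of $<_\ell$, and Theorem~\ref{thm:acyclic} states it in that sense. It cannot be understood as uniqueness among all products of single-rule programs, even if the rules and their order are kept.

\begin{example}\label{exa:unique}
The rules $x$ and $y\leftarrow x$ lie on different levels under every level mapping, and yet
\[
\prog{x\\ y\leftarrow x}
=\prog{x\\ y\leftarrow y}\{y\leftarrow x\}
=\prog{x\\ y\leftarrow y}\prog{x\leftarrow x\\ y\leftarrow x}.
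\]
\end{example}

The second product differs from the first, which is \eqref{equ:main}, by a superfluous tautology. For a fixed list of rules, this is the only freedom there is.

\begin{proposition}\label{prop:least}
Let $P$ be as in Theorem~\ref{thm:acyclic} and let $C_1,\ldots,C_n\subseteq A$. Under any bracketing, we have $P=\prod_{i=1}^n c_{C_i}(\{r_i\})$ iff
\[
C_1\cap\ldots\cap C_n=\emptyset\quad\text{and}\quad bh_i(P)\subseteq C_i\ \text{ for all }i.
\]
In particular, \eqref{equ:main} is the least such decomposition with respect to factorwise inclusion.
\end{proposition}

\begin{proof}
For $C,D\subseteq A$ and programs $X,Y$ with $b(X)\cap h(Y)=\emptyset$, (L) and (R) give
\begin{equation}\label{equ:general}
(1_C\cup X)(1_D\cup Y)=1_{C\cap D}\cup\{r\in X\mid b(r)\subseteq D\}\cup\{r\in Y\mid h(r)\subseteq C\}.
\end{equation}
We claim that every bracketed product of the factors with indices $p,\ldots,q$ consists of $1_{C_p\cap\ldots\cap C_q}$ and of those $r_m$, $p\leq m\leq q$, for which
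\begin{equation}\label{equ:survive}
h(r_m)\subseteq C_i\ \text{ for }p\leq i<m\quad\text{and}\quad b(r_m)\subseteq C_i\ \text{ for }m<i\leq q.
\end{equation}
For $p=q$, this is the definition of the factor. Otherwise, the outermost multiplication splits the indices into $p,\ldots,j$ and $j+1,\ldots,q$. By induction, the two parts are $1_C\cup X$ and $1_D\cup Y$, where $C=C_p\cap\ldots\cap C_j$ and $D=C_{j+1}\cap\ldots\cap C_q$, and where $X$ and $Y$ consist of the rules satisfying \eqref{equ:survive} within their own part. By \eqref{equ:cut}, we may apply \eqref{equ:general}, which imposes on each rule exactly the conditions in \eqref{equ:survive} for the indices $i$ of the other part. This proves the claim.

Now take $p=1$ and $q=n$. As $P$ contains no tautology, the product equals $P$ iff $C_1\cap\ldots\cap C_n=\emptyset$ and \eqref{equ:survive} holds for all $m$. The latter says that each $C_i$ contains all later heads and all earlier body atoms, that is, $bh_i(P)\subseteq C_i$. The last assertion follows together with Theorem~\ref{thm:acyclic}.
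\end{proof}

\section{Related Work}\label{sec:RW}

The theorem and its factors are due to \citet[\S5.3]{Antic24}, whose paper first appeared as a preprint in 2020. His proof relies on the left-distributivity of Krom programs (Theorem~12 there), on the representation of reducts by composition (Proposition~17), and on a lemma for discarding irrelevant rules (Lemma~27, obtained through Corollary~18). It treats $n=2$ separately and then, in the induction step, extracts $1_{h(r_{n+1})}$ from a product of $n$ factors. In the proof above, the two cases (L) and (R) of the definition take the place of these results, while the separate base case and the extraction step disappear. The original does not discuss the bracketing of \eqref{equ:main}.

The closest precursors of our argument are in the same paper. The computation behind \eqref{equ:telescope} is a direct proof of the identity $c_{h(Y)}(X)\,c_{b(X)}(Y)=X\cup Y$ for $b(X)\cap h(Y)=\emptyset$, which is part of Lemma~28 there and is derived from the results just listed. The device of counting some tautologies as part of $X$ occurs in the proof of Lemma~30. Neither lemma is invoked in the original proof of the theorem. What we add is the family $P_{i,j}$, for which this one computation is the entire argument.

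Later papers of the same author treat other decompositions: by Green's relations \citep{Antic23}, into Krom programs by body-union \citep{Antic26a}, and of Krom programs over generating sets \citep{Antic26b}. We have not found another proof of \eqref{equ:main} in the literature.

Viewed as a subset of $A\times 2^A$, a program is a multirelation, and Definition~\ref{def:PR} becomes the composition of \citet{Peleg87}. The programs $1_B$ are the subidentities studied by \citet{Furusawa15}, and (L) and (R) express their familiar role as restrictions; we claim no novelty for these two observations. Cutting a program so that the lower part does not depend on the upper part, as in \eqref{equ:cut}, is the standard idea behind splitting \citep{Lifschitz94}.

\section{Future Work}

The proof of \eqref{equ:main} uses acyclicity only through \eqref{equ:cut}. For a list of non-tautological rules, that condition is also necessary: an atom $a\in B_j\cap H_j$ belongs to every $bh_i(P)$, so $a\leftarrow a$ belongs to every factor and, by (L), to the product. Decomposing arbitrary programs without auxiliary atoms, as asked by \citet[Problem~34]{Antic24}, therefore requires different factors, and we do not address it here.

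\section{Conclusion}

We derived Anti\'c's decomposition of finite acyclic propositional Horn programs from one telescoping identity, checked directly against the definition of composition. The decomposition holds under every bracketing, and, for the given rules in the given order, none of its tautologies can be omitted.

\end{document}
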